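# The Exact Tractability Threshold of Zero-Sum Distributionally Robust Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-player zero-sum game with a known payoff matrix can be solved by linear programming. In the distributionally robust games of Loizou, the matrix is random, its distribution is only partly known, and each player minimises a worst-case Conditional Value at Risk at an individual risk level. Both players then pay a risk premium, and the minimax theorem no longer applies.

We determine when equilibria remain efficiently computable for the ambiguity set given by a mean and a covariance bound. For risk levels $\varepsilon_1,\varepsilon_2$, let $c_i=\sqrt{(1-\varepsilon_i)/\varepsilon_i}$ and
$$\kappa^*=\frac{c_1+\sqrt{c_1c_2}+c_2}{c_1-\sqrt{c_1c_2}+c_2}.$$
If the covariance matrix has condition number at most $\kappa^*$, an $\eta$-equilibrium can be found in time polynomial in the input size and $\log(1/\eta)$. If condition numbers up to any $\kappa>\kappa^*$ are allowed, the problem is PPAD-complete. This holds even for diagonal covariance matrices in which all but two variances are equal.

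For players with equal risk levels the threshold is exactly $3$. It depends neither on the size of the noise nor on the common degree of risk aversion.

## 1 Introduction

Nash [20] proved that finite games have equilibria, and Harsanyi [13] extended the theory to random payoffs with a commonly known distribution. Finding an equilibrium is PPAD-complete already for two players [5]. Zero-sum games are the main exception, since they reduce to linear programming.

Aghassi and Bertsimas [2] replaced Harsanyi's distribution by an uncertainty set. Loizou [16] then introduced distributionally robust games, whose players share an ambiguity set of distributions and may differ in their attitude to risk. For one family of ambiguity sets he described the equilibria by a multilinear system. He also experimented with the risk levels, and proposed other ambiguity sets for further study. Existence of equilibria was later proved in [21].

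This leaves a basic question. *When is a zero-sum game still efficiently solvable once its payoffs are uncertain and its players are risk averse?*

The known results lie at two extremes. McMahan, Artiglio and Xie [18] proved that robust zero-sum games are PPAD-hard for general uncertainty sets. They gave a polynomial algorithm when the risk premium is a sum of two terms, one for each player's strategy. Gangwani and Sinha [10] proved PPAD-completeness for general-sum games with coherent risk measures, and gave a quasi-polynomial approximation scheme.

Under moment information the premium is a standard deviation. It does not split into such a sum, even for uncorrelated entries of equal variance. For these and closely related games there are complementarity and global optimization formulations [14, 22, 23], but to our knowledge no polynomial algorithm.

We answer the question for mean–covariance ambiguity. The answer is an explicit threshold that links the shape of the noise to the two risk levels.

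### 1.1 Structure and Contributions

- Section 2 collects the background.
- Section 3 formulates the games and states the threshold theorem.
- Section 4 gives the algorithm. The games are not monotone. We construct a monotone map that agrees with the players' gradients whenever their suitably rescaled strategies have equal norms, and we find the rescaling by bisection.
- Section 5 proves hardness for every condition number above the threshold.
- Section 6 derives consequences, including those for Gaussian and ellipsoidal uncertainty.
- Section 7 concludes.

The closest earlier techniques concern bimatrix games of low rank. Bisection over tractable subproblems solves games of rank one [1, 11], where the sum of the two payoffs is a product of one function of each strategy. Our sum does not factor in general, and the monotone map takes the place of the factorization. Reducing from two-dimensional fixed points follows Mehta [19], who proved hardness at rank three. Hardness at rank two was announced by Chen and Paparas (see [1]). Other borrowed devices are credited where they are used.

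### 1.2 Notation

- $S_m$ is the probability simplex in $\mathbb R^m$, and $\mathbf 1$ is the all-ones vector.
- $\|\cdot\|$ is the Euclidean norm, and $\|x\|_B^2=x^\top Bx$.
- $\operatorname{vec}$ stacks rows, so that $\operatorname{vec}(xy^\top)=x\otimes y$.
- $\preceq$ is the semidefinite order. The condition number of $\Sigma\succ0$ is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.
- All inputs are rational and written in binary.

Several proofs use a small parameter. There, $O(\cdot)$ hides a computable factor $2^{\mathrm{poly}(\text{size of the data})}$ that is independent of the parameter. "Small" means below a computable bound $2^{-\mathrm{poly}(\text{size of the data})}$.

## 2 Mathematical Background

### 2.1 Risk Measures

The Conditional Value at Risk of a loss $Z$ at level $\varepsilon\in(0,1]$ has the standard dual representation
$$\mathrm{CVaR}_\varepsilon(Z)=\max\{\mathbb E[\phi Z]:\ 0\le\phi\le1/\varepsilon,\ \mathbb E\phi=1\}.$$
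The level $\varepsilon=1$ corresponds to risk neutrality.

### 2.2 Monotone Maps

A map $T$ on a convex set is *monotone* if $(T(z)-T(z'))^\top(z-z')\ge0$ for all $z,z'$. A smooth map is monotone if its Jacobian satisfies $w^\top DT(z)w\ge0$ for all $z,w$.

For a polytope $Z$, we call $z\in Z$ a *$\zeta$-solution* of $(T,Z)$ if $T(z)^\top(z-w)\le\zeta$ for all $w\in Z$. If $T$ is continuous, a $0$-solution exists by Brouwer's theorem.

### 2.3 Fixed Points and Polyhedra

**Theorem 2.1** *(Deligkas, Fearnley and Savani [7, Theorem 3.6], strengthening [19]).* Let $f:[0,1]^2\to[0,1]^2$ be given by a circuit with constants and gates $\min(a+b,1)$, $\max(a-b,0)$ and $\min(ca,1)$, where $c\ge0$ is a constant. Finding $p$ with $\|f(p)-p\|_\infty\le1/5$ is PPAD-hard.

**Theorem 2.2** *(Etessami and Yannakakis [8]).* Consider self-maps $f$ of rational polytopes that can be evaluated to any precision in polynomial time and are $2^{\mathrm{poly}}$-Lipschitz. Finding $z$ with $\|f(z)-z\|\le\zeta$ is in PPAD.

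**Theorem 2.3** *(Hoffman [15]).* The distance from a point to a nonempty rational polyhedron is at most a constant times its largest constraint violation. By the usual subdeterminant estimates, the constant is at most $2^{\mathrm{poly}}$ in the size of the system.

## 3 Zero-Sum Distributionally Robust Games

### 3.1 Formulation of the Model

Player 1 chooses $x\in S_m$ and player 2 chooses $y\in S_n$. Player 1 pays $x^\top\tilde Py$ to player 2, where $\tilde P$ is a random matrix. Its distribution lies in
$$\mathcal F=\{Q:\ \mathbb E_Q[\tilde P]=A,\ \operatorname{Cov}_Q[\operatorname{vec}\tilde P]\preceq\Sigma\},\qquad \Sigma\succ0 .$$
Following [16], the players minimise
$$L_1(x,y)=\sup_{Q\in\mathcal F}Q\text{-CVaR}_{\varepsilon_1}(x^\top\tilde Py),\qquad L_2(x,y)=\sup_{Q\in\mathcal F}Q\text{-CVaR}_{\varepsilon_2}(-x^\top\tilde Py).$$

**Definition 3.1** *(Approximate equilibrium).* A profile is an $\eta$-equilibrium if neither player $i$ can lower $L_i$ by more than $\eta$ through a unilateral deviation.

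Put
$$\rho(x,y)=\sqrt{(x\otimes y)^\top\Sigma\,(x\otimes y)},\qquad c_i=\sqrt{\frac{1-\varepsilon_i}{\varepsilon_i}},\qquad \bar c=\sqrt{c_1c_2}.$$
The next formula is well known [4].

**Lemma 3.2** *(Worst-case CVaR).*
$$L_1=x^\top Ay+c_1\rho(x,y),\qquad L_2=-x^\top Ay+c_2\rho(x,y).\tag{1}$$

*Proof.* Every $\phi$ in Section 2.1 has variance at most $1/\varepsilon_i-1=c_i^2$, so Cauchy–Schwarz gives "$\le$". Equality is clear if $c_i=0$. Otherwise it is attained by
$$\operatorname{vec}\tilde P=\operatorname{vec}A\pm\tilde\zeta\,\Sigma(x\otimes y)/\rho(x,y),$$
where $\tilde\zeta$ equals $c_i$ with probability $\varepsilon_i$ and $-1/c_i$ otherwise. This distribution lies in $\mathcal F$, since $\tilde\zeta$ has mean $0$ and variance $1$. ∎

We use (1) to define $L_1,L_2$ outside the simplices too. Each is convex in the player's own variable, and positively homogeneous of degree one in each of $x$ and $y$.

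### 3.2 The Threshold

**Theorem 3.3** *(Threshold theorem).* Fix rational $\kappa\ge1$ and rational risk levels $\varepsilon_1,\varepsilon_2\in(0,1]$, not both equal to $1$. Let
$$\kappa^*=\frac{c_1+c_2+\bar c}{c_1+c_2-\bar c}.$$
Consider the problem of finding an $\eta$-equilibrium, given $A$, $\eta>0$ and a matrix $\Sigma$ of condition number at most $\kappa$.

1. If $\kappa\le\kappa^*$, the problem is solvable in polynomial time.
2. If $\kappa>\kappa^*$, the problem is PPAD-complete. This remains true when $\Sigma$ is diagonal, with two diagonal entries equal to $\kappa$ and all others equal to $1$.

Parts 1 and 2 are proved in Sections 4 and 5 respectively.

### 3.3 A Concrete Example

Even when $\Sigma=I$, these games lack the properties that normally make zero-sum games tractable.

**Example 3.4** *(No value and a nonconvex equilibrium set).* Let $m=n=8$, $\Sigma=I$ and $\varepsilon_1=\varepsilon_2=1/5$, so that $c_1=c_2=2$. Choose $A$ with $x^\top Ay=y_1-x_1$. Let $e=(1,0,\dots,0)$ and $u=(3,1,\dots,1)/10$, so $\|u\|=0.4$.

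Against $u$, player 1 minimises $-x_1+0.8\|x\|$, and $e$ is optimal. Against $e$, player 2 minimises $-y_1+2\|y\|$. The gradient at $u$ is $\frac12\mathbf 1$, so $u$ is optimal.

Thus $(e,u)$ is an equilibrium with losses $(0.1,1.5)$. By symmetry, $(u,e)$ is one with losses $(1.5,0.1)$. Their midpoint has full support, but player 1's gradient there is $(0.3,0.1,\dots,0.1)$ up to a multiple of $\mathbf 1$. So the midpoint is not an equilibrium. Monotone games have convex equilibrium sets, hence no positive weighting of the two losses makes this game monotone.

## 4 Computing Sample Equilibria up to the Threshold

We prove a more general statement than part 1.

**Theorem 4.1** *(Computation of equilibria).* Let the input consist of $A$, $\Sigma$, risk levels $\varepsilon_1,\varepsilon_2\in(0,1)$, an accuracy $\eta>0$, and positive definite matrices $B$ and $C$ of orders $m$ and $n$ with
$$B\otimes C\preceq\Sigma\preceq\kappa^*\,B\otimes C.\tag{2}$$
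Then an $\eta$-equilibrium can be computed in polynomial time.

### 4.1 A Monotone Substitute for the Game

Let $\Delta=\Sigma-B\otimes C$, and write $\Delta[w,w']=w^\top\Delta w'$. Put $R(x,y)=\Delta[x\otimes y,x\otimes y]$, so that
$$\rho^2=\|x\|_B^2\|y\|_C^2+R .$$
For $z=(x,y)$ define the cubic map
$$F(z)=\Big(c_1\big(\|x\|_B^2\,Bx+\tfrac12\nabla_xR\big),\ \ c_2\big(\|y\|_C^2\,Cy+\tfrac12\nabla_yR\big)\Big)$$
and the quartic
$$\Psi(z)=z^\top F(z)=c_1\|x\|_B^4+c_2\|y\|_C^4+(c_1+c_2)R .$$
Note that $\Psi(z)>0$ for $z\neq0$.

Call $z$ *balanced* if $\|x\|_B=\|y\|_C>0$. At a balanced point,
$$F=\rho\cdot(c_1\nabla_x\rho,\ c_2\nabla_y\rho),\qquad \Psi=(c_1+c_2)\rho^2.\tag{3}$$

**Lemma 4.2** *(Monotonicity of $F$).* Under (2), $w^\top DF(z)w\ge0$ for all $z,w$.

*Proof.* Write $w=(u,v)$, $a=x^\top Bu$ and $b=y^\top Cv$. Put
$$w_0=x\otimes y,\quad w_1=u\otimes y,\quad w_2=x\otimes v,\quad w_3=u\otimes v.$$
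Differentiation gives
$$\begin{aligned}w^\top DF(z)w={}&c_1\big(\|x\|_B^2\|u\|_B^2+2a^2\big)+c_2\big(\|y\|_C^2\|v\|_C^2+2b^2\big)\\&+c_1\Delta[w_1,w_1]+c_2\Delta[w_2,w_2]+(c_1+c_2)\big(\Delta[w_1,w_2]+\Delta[w_0,w_3]\big).\end{aligned}$$
Let $M=\|x\|_B\|u\|_B\|y\|_C\|v\|_C$. The first line is at least $2\bar cM+2c_1a^2+2c_2b^2$.

The form $\Delta$ is nonnegative at $\sqrt{c_1}w_1+\sqrt{c_2}w_2$. Hence the second line is at least
$$(c_1+c_2-2\bar c)\,\Delta[w_1,w_2]+(c_1+c_2)\,\Delta[w_0,w_3].\tag{4}$$

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm of $B\otimes C$. For unit vectors $X,Y$, condition (2) gives
$$4\Delta[X,Y]\ge-\Delta[X-Y,X-Y]\ge-2(\kappa^*-1)\big(1-\langle X,Y\rangle\big).$$
By homogeneity, all $X,Y$ satisfy
$$\Delta[X,Y]\ge-\tfrac12(\kappa^*-1)\big(|X||Y|-\langle X,Y\rangle\big).$$

Both pairs $(w_1,w_2)$ and $(w_0,w_3)$ have $|X||Y|=M$ and $\langle X,Y\rangle=ab$. Both coefficients in (4) are nonnegative. So (4) is at least
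$$-(c_1+c_2-\bar c)(\kappa^*-1)(M-ab)=-2\bar c\,(M-ab).$$
Adding the two bounds yields $w^\top DF(z)w\ge2(c_1a^2+\bar c\,ab+c_2b^2)\ge0$. ∎

The factor $\rho$ in (3) must still be removed. Homogeneity allows this without loss of monotonicity.

**Lemma 4.3** *(Normalization).* The map $G=F/\sqrt\Psi$ satisfies $w^\top DG(z)w\ge0$ for all $z\ne0$ and all $w$.

*Proof.* Let $J=DF(z)$ and $\beta(w,w')=\frac12w^\top(J+J^\top)w'$. This form is positive semidefinite by Lemma 4.2. Put $f=F(z)^\top w$ and $d=\nabla\Psi(z)^\top w=f+z^\top Jw$.

Euler's identity $Jz=3F(z)$ gives $\beta(z,z)=3\Psi$ and $\beta(z,w)=f+d/2$. By Cauchy–Schwarz,
$$3\Psi\,\beta(w,w)\ge(f+d/2)^2\ge\max(0,2fd).$$
Thus $\beta(w,w)\ge fd/(2\Psi)$, and
$$w^\top DG(z)w=\Psi^{-1/2}\Big(\beta(w,w)-\frac{fd}{2\Psi}\Big)\ge0.\qquad∎$$

Define
$$T(z)=\sqrt{c_1+c_2}\;G(z)+(Ay,\,-A^\top x),\qquad V(z)=(\nabla_xL_1,\ \nabla_yL_2).$$
The second term of $T$ is skew-symmetric, so $T$ is monotone on $S_{m+n}$. By (3),
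$$T(z)=V(z)\quad\text{at every balanced point }z.\tag{5}$$

### 4.2 The Algorithm

For $t\in[0,1]$ let $Z_t=tS_m\times(1-t)S_n\subset S_{m+n}$. For small $\mu>0$ put $T_\mu(z)=T(z)+\mu z$. On $S_{m+n}$ we have $1/\Psi=O(1)$, so $T_\mu$ is $O(1)$-bounded and $O(1)$-Lipschitz there. Moreover,
$$(T_\mu(z)-T_\mu(z'))^\top(z-z')\ge\mu\|z-z'\|^2.\tag{6}$$

The following use of the ellipsoid method is standard [17].

**Lemma 4.4.** For rational $t$, a rational $\mu^3$-solution of $(T_\mu,Z_t)$ can be computed in polynomial time.

*Proof.* Let $z^*$ be a $0$-solution. For $z\in Z_t$, Lipschitz continuity and (6) give
$$\operatorname{gap}(z):=\max_{w\in Z_t}T_\mu(z)^\top(z-w)=O(\|z-z^*\|),\qquad T_\mu(z)^\top(z-z^*)\ge\mu\|z-z^*\|^2.$$

Run the central-cut ellipsoid method [12, Theorem 3.2.1] in the affine hull of $Z_t$. Cut a query outside $Z_t$ with a violated constraint. At a query $z\in Z_t$, compute a rational $g$ within $\mu^8$ of $T_\mu(z)$. If $\max_{w\in Z_t}g^\top(z-w)\le\frac34\mu^3$, then $z$ is a $\mu^3$-solution and we stop.

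Otherwise $\operatorname{gap}(z)\ge\mu^3/2$, so $T_\mu(z)^\top(z-z^*)\ge\mu^7/O(1)$. The cut $g^\top(w-z)\le0$ therefore retains the set $z^*+\mu^8(Z_t-z^*)$. This set has relative volume at least $\mu^{8(m+n)}$ and is never cut. So the method stops after polynomially many steps. ∎

Let $\chi(z)=\|x\|_B-\|y\|_C$. It is negative on $Z_0$ and positive on $Z_1$, and its sign at a rational point can be found exactly. The method has three steps.

1. Set $t^-=0$ and $t^+=1$. Compute $\mu^3$-solutions $z^\pm$ of $(T_\mu,Z_{t^\pm})$.
2. While $t^+-t^->\mu^3$, compute a $\mu^3$-solution $z$ at the midpoint $t$. If $\chi(z)\le0$, replace $(t^-,z^-)$ by $(t,z)$. Otherwise replace $(t^+,z^+)$.
3. With $t=t^-$ and $z^-=(x,y)$, return $\hat x=x/t$ and $\hat y=y/(1-t)$.

*Proof of Theorem 4.1.* At termination, every point of either of $Z_{t^-},Z_{t^+}$ is within $2\mu^3$ of the other. Hence
$$T_\mu(z^-)^\top(z^--z^+)\le O(\mu^3),\qquad T_\mu(z^+)^\top(z^+-z^-)\le O(\mu^3).$$
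Adding these and using (6) gives $\|z^+-z^-\|=O(\mu)$. Since $\chi(z^-)\le0<\chi(z^+)$, we get $|\chi(z^-)|=O(\mu)$.

On $S_{m+n}$ we have $\|x\|_B+\|y\|_C\ge1/O(1)$. For small $\mu$, each of $\|x\|_B$, $\|y\|_C$, $t$ and $1-t$ is therefore at least $1/O(1)$.

The point $z^\circ=(x,\ y\|x\|_B/\|y\|_C)$ is balanced and lies within $O(\mu)$ of $z^-$. Both $T$ and $V$ are $O(1)$-Lipschitz between these two points. By (5), $T_\mu(z^-)=V(z^-)+O(\mu)$. So $z^-$ is an $O(\mu)$-solution of $(V,Z_t)$.

For any $x'\in S_m$, homogeneity and convexity now give
$$t(1-t)\big[L_1(\hat x,\hat y)-L_1(x',\hat y)\big]=L_1(x,y)-L_1(tx',y)\le\nabla_xL_1(x,y)^\top(x-tx')\le O(\mu).$$
The same holds for player 2. Thus $(\hat x,\hat y)$ is an $O(\mu)$-equilibrium. Taking $\mu=\min(\eta,1)\,2^{-\mathrm{poly}}$ completes the proof. ∎

*Proof of Theorem 3.3, part 1.* Suppose first that both risk levels are below $1$, so $\kappa^*>1$. For small rational $\delta>0$, compute a rational
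$$b\in[\lambda_{\min}(\Sigma)+\delta/\kappa^*,\ \lambda_{\min}(\Sigma)+\delta].$$
Then $bI\preceq\Sigma+\delta I\preceq\kappa^*bI$. Replacing $\Sigma$ by $\Sigma+\delta I$ changes $L_i$ by at most $c_i\sqrt\delta$. Make this at most $\eta/4$, and apply Theorem 4.1 with accuracy $\eta/2$, $B=bI$ and $C=I$.

If some $\varepsilon_i=1$, then $\kappa^*=1$ and $\Sigma$ is a rational multiple of $I$. So (2) holds for all risk levels. Lower $\varepsilon_i$ by $\min(\eta,1)^2\,2^{-\mathrm{poly}}$, which changes $L_i$ by at most $\eta/4$, and apply Theorem 4.1 in the same way. ∎

## 5 Hardness above the Threshold

Fix $\kappa>\kappa^*$. With $\theta=(\kappa-1)/(\kappa+1)$, this inequality is equivalent to
$$\theta\,(c_1+c_2)>\bar c.\tag{7}$$
Let $\Sigma_\kappa$ be diagonal, with variance $\kappa$ for the payoff entries $(1,2)$ and $(2,1)$ and variance $1$ for all others. In every dimension,
$$\rho(x,y)^2=\|x\|^2\|y\|^2+(\kappa-1)(x_1^2y_2^2+x_2^2y_1^2).\tag{8}$$
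This function is unchanged when zero coordinates are appended. On the simplices it is at most $\sqrt\kappa$, and it is $\sqrt\kappa$-Lipschitz in each argument. It is also symmetric, so we may assume $c_2>0$.

The reduction has three parts. Inequality (7) yields two independent directions in which the players can be made to coordinate. Two such directions suffice to encode a planar fixed point problem. Everything else is then absorbed into the mean matrix $A$.

### 5.1 Two Directions of Coordination

Put $\rho_0=\sqrt{(\kappa+1)/8}$ and
$$w(\alpha_1,\alpha_2)=\tfrac12\,(1-\alpha_1+\alpha_2,\ \ 1-\alpha_1-\alpha_2,\ \ \alpha_1,\ \ \alpha_1).$$
This lies in $S_4$ when $\alpha$ is small and $\alpha_1\ge0$.

**Lemma 5.1** *(Local form of the risk premium).* There are a rational $\nu>0$ and positive diagonal $2\times2$ matrices $H_1,H_2,H$ with
$$(c_1+c_2)H-c_1H_1-c_2H_2\succ0\tag{9}$$
and the following property. For $p\in[0,1]^2$, $q\in[-1,2]^2$ and small $\sigma>0$, let $x=w(\sigma p_1,\sigma p_2)$ and $y=w(\sigma(2-q_1),\sigma\nu q_2)$. Then
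$$\frac{\rho(x,y)}{\rho_0\sigma^2}=\tfrac12p^\top H_1p+\tfrac12q^\top H_2q-p^\top Hq+l_0+l_1p_1+l_2q_1+O(\sigma),\tag{10}$$
where $l_0,l_1,l_2$ are fixed rational functions of $\sigma$.

*Proof.* Take $x=w(\alpha)$ and $y=w(\beta)$, and write $s=1-\alpha_1$, $s'=1-\beta_1$. Then (8) reads
$$\rho^2=\tfrac14(s^2+\alpha_2^2+\alpha_1^2)(s'^2+\beta_2^2+\beta_1^2)+\tfrac{\kappa-1}{8}\big[(s^2+\alpha_2^2)(s'^2+\beta_2^2)-4ss'\alpha_2\beta_2\big].$$
Use $2/(\kappa+1)=1-\theta$. Up to terms of third order in $(\alpha,\beta)$,
$$\rho^2/\rho_0^2=(ss')^2+(1-\theta)(\alpha_1^2+\beta_1^2)+\alpha_2^2+\beta_2^2-4\theta\alpha_2\beta_2,$$
$$\rho/\rho_0=(1-\alpha_1)(1-\beta_1)+\tfrac{1-\theta}2(\alpha_1^2+\beta_1^2)+\tfrac12(\alpha_2^2+\beta_2^2)-2\theta\alpha_2\beta_2 .$$
Substitution gives (10) with
$$H_1=\operatorname{diag}(1-\theta,\,1),\quad H_2=\operatorname{diag}(1-\theta,\,\nu^2),\quad H=\operatorname{diag}(1,\,2\theta\nu).$$

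The first diagonal entry in (9) is $\theta(c_1+c_2)>0$. The second is $2\theta(c_1+c_2)\nu-c_1-c_2\nu^2$. Its maximum over $\nu>0$ is $(\theta^2(c_1+c_2)^2-c_1c_2)/c_2$, which is positive by (7). Choose a rational $\nu$ near the maximiser. ∎

Put $r_i=c_i\rho_0$ and define the constant diagonal matrices
$$D=r_2H_2,\qquad N=(r_1+r_2)H-D,\qquad W=N-r_1H_1 .$$
We have $D\succ0$ because $c_2>0$. By (9), $W\succ0$, and hence $N\succ0$.

### 5.2 Encoding a Fixed Point

Let $f$ be an instance of Theorem 2.1. Express each maximum and minimum through an absolute value. This gives, in polynomial time, rational affine functions $\ell_j(p,z_1,\dots,z_{j-1})$ for $j=1,\dots,d$ and a rational affine map $h:\mathbb R^{2+d}\to\mathbb R^2$ such that
$$h(p,z(p))=f(p)-p,\qquad\text{where }z_j(p)=|\ell_j(p,z_1(p),\dots,z_{j-1}(p))|.$$
Let $\bar z=O(1)$ bound all $z_j(p)$. Write $\xi=(p,z)$ and define
$$\Xi=\{\xi:\ p\in[0,1]^2,\ |\ell_j(\xi)|\le z_j\le\bar z\ \text{ for all } j\},\qquad \Pi(\xi)=\sum_{j=1}^d\omega^j\big(z_j^2-\ell_j(\xi)^2\big).$$
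Then $\Pi\ge0$ on the polytope $\Xi$, and $\Pi(p,z(p))=0$. Geometrically weighted quadratic penalties are also used to simulate circuits in [9].

To choose $\omega$, let $k\ge1$ bound the squared norms of the linear parts of the $\ell_j$. For $\omega\le\frac12$, the quadratic part of $\sum_j\omega^j\ell_j^2$ is at most
$$2k\omega\Big(\|p\|^2+\sum_j\omega^jz_j^2\Big).$$
Fix a rational $\omega=1/O(1)$ with $2k\omega\le\min(\frac12,\frac14\lambda_{\min}(W))$. Then
$$\tfrac12p^\top Wp+\Pi(\xi)\ \text{ is strongly convex in }\xi\text{, with modulus }1/O(1).\tag{11}$$

For small $\lambda>0$, let $\mathcal G_\lambda$ be the game in which player 1 chooses $\xi\in\Xi$, player 2 chooses $q\in[-1,2]^2$, and the losses are
$$g_1=\tfrac12(q-p)^\top N(q-p)+\Pi(\xi)+\lambda(q-p)^\top h(\xi),$$
$$g_2=\tfrac12(q-p)^\top D(q-p)-\lambda(q-p)^\top h(\xi).$$
A coupling term of the form $(q-p)^\top h$ appears in the min-max reduction of [6].

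**Lemma 5.2.** Every $O(\lambda^4)$-equilibrium of $\mathcal G_\lambda$ satisfies $\|f(p)-p\|^2=O(\lambda)$.

*Proof.* Put $\bar h=f(p)-p$. The unconstrained minimiser of $g_2$ is $p+\lambda D^{-1}h(\xi)$, which is feasible for small $\lambda$. By strong convexity,
$$q-p=\lambda D^{-1}h(\xi)+O(\lambda^2).$$

Player 1 may deviate to $(p,z(p))$. This shows that $\Pi(\xi)=O(\lambda^2)$. On $\Xi$ we have $z_j^2-\ell_j^2\ge(z_j-|\ell_j|)^2$, so $z_j-|\ell_j(\xi)|=O(\lambda)$ for every $j$.

Induction on $j$ gives $z-z(p)=O(\lambda)$, since each of the $d$ steps costs a factor $2^{\mathrm{poly}}$. Therefore
$$h(\xi)=\bar h+O(\lambda),\qquad q-p=\lambda D^{-1}\bar h+O(\lambda^2).$$

Now let $\tau=1/\lambda_{\max}(D)$ and $p'=p+\tau\lambda\bar h$. This point lies between $p$ and $f(p)$, so $\xi'=(p',z(p'))\in\Xi$. Since $f$ is $O(1)$-Lipschitz,
$$h(\xi')=\bar h+O(\lambda),\qquad q-p'=\lambda(D^{-1}-\tau I)\bar h+O(\lambda^2).$$
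Consider the three terms of $g_1$ under the deviation to $\xi'$.

- The first rises by at most $O(\lambda^3)$, because $0\preceq D^{-1}-\tau I\preceq D^{-1}$ and all the matrices are diagonal.
- The second falls to zero.
- The third changes by $-\tau\lambda^2\|\bar h\|^2+O(\lambda^3)$.

The equilibrium condition gives $\tau\lambda^2\|\bar h\|^2=O(\lambda^3)$. ∎

### 5.3 Passing to a Matrix Game

We first replace convex quadratics by affine functions. Lifted approximations of logarithmic size go back to Ben-Tal and Nemirovski [3]. We use the sawtooth expansion of the square, as in [24].

**Lemma 5.3** *(Linearization).* Let $\varphi$ be a rational convex quadratic, $\Xi$ a rational polytope and $\zeta>0$. In polynomial time one can construct a polytope $\Xi'\subset\Xi\times[0,1]^e$, with $e=O(1+|\log\zeta|)$, and an affine function $\varphi'$ such that:

- $\varphi'(\xi,\gamma)\ge\varphi(\xi)$ on $\Xi'$;
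- every $\xi\in\Xi$ has a lift $(\xi,\gamma)\in\Xi'$ with $\varphi'(\xi,\gamma)\le\varphi(\xi)+\zeta$.

*Proof.* Complete squares and rescale. This writes $\varphi$ as an affine function plus a positive rational combination of squares $u(\xi)^2$, with each $u:\Xi\to[0,1]$ affine. It suffices to treat one square.

Put $\gamma_0=u$ and introduce variables with $0\le\gamma_j\le\min(2\gamma_{j-1},2-2\gamma_{j-1})$ for $j=1,\dots,J$. Let $\psi(t)=t(1-t)$. If $t'=\min(2t,2-2t)$, then $4\psi(t)=t'+\psi(t')$. Also, $t+\psi(t)$ is increasing on $[0,1]$. By induction,
$$\psi(u)\ge\sum_{j=1}^J4^{-j}\gamma_j+4^{-J}\psi(\gamma_J),$$
with equality when every $\gamma_j$ takes its upper bound. So $u-\sum_{j=1}^J4^{-j}\gamma_j$ is always at least $u^2$, and it can be made at most $u^2+4^{-J}$. ∎

Next we show that linear restrictions on mixed strategies can be enforced through the mean matrix.

**Lemma 5.4** *(Removing constraints).* Let $X\subset S_m$ and $Y\subset S_n$ be nonempty rational polytopes, $A_0$ a rational matrix and $\zeta>0$. Finding a $\zeta$-equilibrium of the game $(A_0,\Sigma_\kappa)$ restricted to $X\times Y$ reduces in polynomial time to finding an $\eta$-equilibrium of an unrestricted game $(A,\Sigma_\kappa)$.

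*Proof.* Write $X=\{x\in S_m:Ux\le0\}$ and $Y=\{y\in S_n:U'y\le0\}$. For small $\delta>0$, obtain $U_\delta,U'_\delta$ by subtracting $\delta$ from every entry. Set $\eta=\delta$ and
$$A=\begin{pmatrix}A_0&\delta^{-2}U_\delta^\top\\-\delta^{-2}U'_\delta&0\end{pmatrix}.$$
Write the strategies as $(x,x')$ and $(y,y')$, where $x',y'$ are the probabilities of the new actions. Then $L_1=\Theta+R_1$ and $L_2=-\Theta+R_2$, where
$$\Theta=\delta^{-2}\big(y'^\top U_\delta x-x'^\top U'_\delta y\big).$$
The functions $R_1=x^\top A_0y+c_1\rho$ and $R_2=-x^\top A_0y+c_2\rho$ are $O(1)$-bounded and $O(1)$-Lipschitz. They equal the restricted game's losses when $x'=y'=0$.

Consider an $\eta$-equilibrium and two kinds of deviation.

(a) If player 1 moves to $(\tilde x,0)$ with $\tilde x\in X$, the new value of $\Theta$ is at most $-\|y'\|_1/\delta$.

(b) If player 2 moves to $(\tilde y,0)$ with $\tilde y\in Y$, the new value of $\Theta$ is at least $\|x'\|_1/\delta$.

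Hence at the equilibrium
$$\|x'\|_1/\delta-O(1)\le\Theta\le-\|y'\|_1/\delta+O(1).$$
So $\|x'\|_1+\|y'\|_1=O(\delta)$ and $|\Theta|=O(1)$.

If player 2 moves to the $j$-th new action, $\Theta$ becomes $\delta^{-2}(U_\delta x)_j$. This must be at most $O(1)$, so $(Ux)_j\le O(\delta)$. Also $x\ge0$ and $\mathbf 1^\top x=1-O(\delta)$. By Theorem 2.3, linear programming finds $\hat x\in X$ with $\|x-\hat x\|_1=O(\delta)$. We find $\hat y\in Y$ in the same way.

The deviations to $(\hat x,0)$ and $(\hat y,0)$ change the $R_i$ by only $O(\delta)$. With (a) and (b), they give $|\Theta|=O(\delta)$. So for every $\tilde x\in X$,
$$R_1(\hat x,\hat y)\le L_1\big((x,x'),(y,y')\big)+O(\delta)\le L_1\big((\tilde x,0),(y,y')\big)+O(\delta)\le R_1(\tilde x,\hat y)+O(\delta),$$
where the last step uses (a). The same holds for player 2. Thus $(\hat x,\hat y)$ is an $O(\delta)$-equilibrium of the restricted game, and $\delta=\min(\zeta,1)\,2^{-\mathrm{poly}}$ suffices. ∎

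### 5.4 Proof of Theorem 3.3, Part 2

**The strategy sets.** Given $f$, take a small rational $\lambda$ and put $\sigma=\lambda^4$. Let $\hat W$ be a rational diagonal matrix within $\sigma$ of $W$. By (11), the quadratic
$$\varphi(\xi)=\tfrac12p^\top\hat Wp+\Pi(\xi)-\lambda\,p^\top h(\xi)$$
is convex. Apply Lemma 5.3 with $\zeta=\sigma$ to obtain $\Xi'$ and $\varphi'$.

For $(p,z,\gamma)\in\Xi'$ write $a=(z,\gamma)\ge0$. With $q\in[-1,2]^2$ and $e_1=(1,0,0,0)$, define
$$x=\big(w(\sigma p_1,\sigma p_2)-\sigma^4(\mathbf 1^\top a)\,e_1,\ \ \sigma^4a\big),\qquad y=w\big(\sigma(2-q_1),\,\sigma\nu q_2\big).$$
These maps are affine and injective. Their images $X$ and $Y$ are rational polytopes of mixed strategies. Since $\sigma^4\|a\|_1=O(\sigma^3)$ and $\rho$ is Lipschitz, (10) holds on $X\times Y$.

**The mean matrix.** Consider
$$\Lambda=\varphi'(\xi,\gamma)+\lambda\,q^\top h(\xi)+p^\top(D-r_2H)q-r_1l_1p_1+r_2l_2q_1 ,$$
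with the coefficients of the last three terms rounded to rationals within $\sigma$. This function is affine in $x$ and affine in $y$. Since $\mathbf 1^\top x=\mathbf 1^\top y=1$, we can compute a rational $A_0$ with $x^\top A_0y=\sigma^2\Lambda$ on $X\times Y$.

**Correctness.** Substitute (10) into (1). Use $W+r_1H_1=N$, $D-(r_1+r_2)H=-N$ and $r_2H_2=D$. On $X\times Y$ this gives
$$\sigma^{-2}L_1=g_1+(\varphi'-\varphi)+(\text{a function of }y)+O(\sigma),$$
$$\sigma^{-2}L_2=g_2+(\text{a function of }x)+O(\sigma).$$
Functions of the opponent's strategy do not affect gains from deviations. The term $\varphi'-\varphi$ is nonnegative, and every deviation in $\Xi$ has a lift at which it is at most $\sigma$.

So every $\sigma^3$-equilibrium of the restricted game yields an $O(\lambda^4)$-equilibrium of $\mathcal G_\lambda$. By Lemma 5.2, a suitable $\lambda=2^{-\mathrm{poly}}$ ensures $\|f(p)-p\|_\infty\le1/5$. All the data have polynomial size, and Lemma 5.4 removes the restriction to $X\times Y$. By Theorem 2.1, the problem is PPAD-hard.

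**Membership.** On $Z=S_m\times S_n$ we have $1/\rho=O(1)$, so $V$ is $O(1)$-bounded and $O(1)$-Lipschitz. Theorem 2.2 applies to the map $z\mapsto z^+=\operatorname{proj}_Z(z-V(z))$. For $w\in Z$, the projection inequality gives
$$V(z)^\top(z^+-w)\le(z-z^+)^\top(z^+-w).$$
So $\|z^+-z\|\le\zeta$ makes $z$ an $O(\zeta)$-solution of $(V,Z)$. By convexity it is an $O(\zeta)$-equilibrium. ∎

## 6 Special Cases and Consequences

### 6.1 The Role of the Risk Levels

For $\varepsilon_1,\varepsilon_2\in(0,1)$ the threshold can be written as
$$\kappa^*=\frac{r+r^{-1}+1}{r+r^{-1}-1},\qquad r=\Big(\frac{\varepsilon_1(1-\varepsilon_2)}{\varepsilon_2(1-\varepsilon_1)}\Big)^{1/4}.$$
It depends only on the odds ratio of the two levels, and it decreases as that ratio moves away from $1$.

| Risk levels | $\kappa^*$ (rounded) |
|---|---|
| $\varepsilon_1=\varepsilon_2<1$ | $3$ |
| $0.05,\ 0.01$ | $2.71$ |
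| $0.5,\ 0.05$ | $2.28$ |
| $0.5,\ 0.01$ | $1.81$ |
| $0.99,\ 0.01$ | $1.22$ |
| exactly one player risk neutral | $1$ |

In particular, reducing risk aversion can make the problem harder. At condition number $2$, it is polynomial for two equally risk-averse players. It becomes PPAD-complete when one of them is made risk neutral.

### 6.2 Other Models of Uncertainty

The proofs use only formula (1) and the ability to approximate $c_1,c_2$ in polynomial time. Let $\Phi$ be the standard normal distribution function.

**Corollary 6.1.** Theorem 3.3 also holds in the following models, with the stated values of $c_i$.

1. Robust games in which player $i$ guards against all $P$ with $\|\operatorname{vec}(P-A)\|_{\Sigma^{-1}}\le c_i$, for fixed rational radii $c_i>0$.
2. Games with a Gaussian payoff matrix and CVaR players, where $c_i=\Phi'(\Phi^{-1}(\varepsilon_i))/\varepsilon_i$ and $\varepsilon_i<1$.
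3. Gaussian chance-constrained games [23], where $c_i=\Phi^{-1}(1-\varepsilon_i)$ and $\varepsilon_i<1/2$.

*Proof.* In each model the losses have the form (1). ∎

**Remark 6.2.** Theorem 4.1 covers some matrices of arbitrarily large condition number. For example, it applies to every separable covariance $\Sigma=B\otimes C$, at all risk levels in $(0,1)$.

### 6.3 A Guarantee above the Threshold

**Corollary 6.3.** Let $\varepsilon_1,\varepsilon_2\in(0,1)$ and $I\preceq\Sigma\preceq\kappa I$. Let $\kappa'$ be rational with $1\le\kappa'\le\kappa^*<\kappa$. In polynomial time one can find a profile $(x,y)$ at which player $i$ can gain at most
$$\big(1-\sqrt{\kappa'/\kappa}\,\big)\,c_i\rho(x,y)+\eta .$$

*Proof.* Apply Theorem 4.1 to $\Sigma'=I+\frac{\kappa'-1}{\kappa-1}(\Sigma-I)$. Since $(\kappa'/\kappa)\Sigma\preceq\Sigma'\preceq\Sigma$, the corresponding losses satisfy
$$L_i'\le L_i\le L_i'+\big(1-\sqrt{\kappa'/\kappa}\,\big)c_i\rho .$$
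Use the upper bound at $(x,y)$ and the lower bound at the deviation. ∎

## 7 Conclusions and Future Direction of Research

### 7.1 Conclusions

Under mean–covariance ambiguity, a zero-sum game can lose its value and the convexity of its equilibrium set. Its equilibria can nevertheless be computed in polynomial time, for noise of any size, as long as the condition number is at most $\kappa^*$. Unless PPAD has polynomial algorithms, this constant cannot be increased for any pair of risk levels.

### 7.2 Future Direction of Research

- **Coarse accuracy.** Our hardness proof uses exponentially small $\eta$. It does not exclude an algorithm polynomial in $1/\eta$ for normalized payoffs and fixed $\kappa>\kappa^*$.
- **Other ambiguity sets.** We have not treated support constraints, the absolute deviation bound used in [16], or players with different covariance matrices.
- **Practical methods.** The subproblems of Section 4 are monotone, so first-order methods could replace the ellipsoid method. Their performance remains to be tested.
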